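# Sharp Eigenvalue Bounds for Sparsity-Constrained Gaussian Graphical Models with a Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precision matrix is fitted to an $n\times n$ correlation matrix by Gaussian maximum likelihood, with a fixed quadratic penalty, at most $k$ edges, and a prescribed set of zeros. In the worst case over the data and the prescribed zeros, its largest eigenvalue is shown to be

$$\Theta\Big(\min\Big\{\sqrt n,\ \frac{\sqrt k}{(\log\log k)^2}\Big\}\Big).$$

An eigenvalue of order $\sqrt n$ therefore first becomes possible at order $n(\log\log n)^4$ edges. The upper bound comes from a localization inequality, and the matching example is built from a tower of affine planes. In the same setting, with $\nu=\min\{n,k+1\}$, the worst-case largest entry has order $\nu^{1/3}$ and the worst-case smallest eigenvalue has order $1/\nu$. Every global minimizer is a projected gradient fixed point for step sizes up to order $\nu^{-2/3}$, and this exponent is optimal.

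## References Cited

[1] D. Phan, M. Menickelly, J. R. Kalagnanam and T. Ide, "Learning sparsity-constrained Gaussian graphical models in anomaly detection," U.S. Patent 11,216,743 B2, 2022.

[2] D. Phan and M. Menickelly, "On the solution of $\ell_0$-constrained sparse inverse covariance estimation problems," INFORMS J. Comput., 2021.

[3] D. Bertsimas, J. Lamperski and J. Pauphilet, "Certifiably optimal sparse inverse covariance estimation," arXiv:1906.10283.

[4] J. Honorio and T. Jaakkola, "Inverse covariance estimation for high-dimensional data in linear time and space," arXiv:1309.6838.

[5] Y. Atchadé, R. Mazumder and J. Chen, "Scalable computation of regularized precision matrices via stochastic optimization," arXiv:1509.00426.

[6] A. Beck and Y. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," SIAM J. Optim., 2013.

[7] H. Cycon, R. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

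[8] M. Pilanci, M. Wainwright and L. El Ghaoui, "Sparse learning via Boolean relaxations," Math. Program., 2015.

[9] T. Berlin and M. Kac, "The spherical model of a ferromagnet," Phys. Rev., 1952.

## BACKGROUND

This paper concerns dependency graphs learned from sensor data. A faulty sensor can be located by fitting one sparse graph to normal data, fitting another to current data, and scoring the change at each node. A few very large entries in a fitted precision matrix can dominate those scores.

Phan, Menickelly, Kalagnanam and Ide [1] therefore combine a cardinality constraint with a quadratic penalty; see also [2]. The penalty is meant to keep the entries comparable. It also confines the eigenvalues of an optimal solution to an interval, on which their optimality conditions and convergence analysis rest. The question considered here is how far that interval can be narrowed.

## BRIEF SUMMARY

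Suppose that the data are standardized and the penalty weight $\lambda>0$ is fixed. The table compares the guarantees of [1] with the true worst case, taken over the data and the prescribed zeros.

| Quantity | Guarantee in [1] | Sharp order |
|---|---|---|
| Largest eigenvalue | $O(n^2)$ | $\min\{\sqrt n,\sqrt k/(\log\log k)^2\}$ |
| Largest entry | $O(n^2)$ | $\nu^{1/3}$ |
| Smallest eigenvalue | $n^{-O(n)}$ | $1/\nu$ |
| Fixed-point step size | $n^{-O(n)}$ | $\nu^{-2/3}$, attained at $k=n-2$ |

The first row is the main result (Theorems 1 and 2). Its example is the unique global minimizer for a suitable set of prescribed zeros. It remains a strict local minimizer when no zeros are prescribed and the budget equals its number of edges. With a quadratic number of edges, order $\sqrt n$ is also attained by a global minimizer with no prescribed zeros (Theorem 3).

## DETAILED DESCRIPTION

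The following notation is used. The extreme eigenvalues of $X$ are $\sigma_{\min}(X)$ and $\sigma_{\max}(X)$. Its spectral norm is $\|X\|_2$, and $\|X\|_0$ counts its nonzero entries. The *edges* of $X$ are the pairs $\{i,j\}$ with $i\ne j$ and $X_{ij}\neq0$. An all-ones matrix is written $J$.

Logarithms are to base 2, except in the likelihood, and $\Lambda(k)=\log\log(k+4)$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\lambda$ unless stated otherwise. Finally, $F(x)=1/x-\lambda x$, and $c$ is the positive solution of $F(c)=1$, so that $c+\lambda c^2=1$.

### Learning Sparse Graphical Models

Let $S$ be a correlation matrix, that is, $S\succeq0$ with unit diagonal. Let $n\ge2$ and $k\ge1$, and let $\mathcal I$ be a symmetric set of off-diagonal positions. The model [1, Equation (14)] is

$$\min_{X\succ0}\ f(X)=\operatorname{tr}(SX)-\ln\det X+\frac\lambda2\|X\|_F^2
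\quad\text{s.t.}\quad \|X\|_0\le n+2k,\quad X_{ij}=0\ \ \forall (i,j)\in\mathcal I. \tag{1}$$

Without the sparsity constraints, the solution satisfies $\sigma_{\max}\le\lambda^{-1/2}$ in every dimension [4]. With them, [1, Theorem 2] gives $\sigma_{\max}=O(n^2)$. The strongest earlier estimate known to the author is $\|X\|_F\le\sqrt{n/\lambda}$ [3, Appendix A.3.3]. Applied to each connected component, it gives $\sigma_{\max}=O(\sqrt\nu)$. Eigenvalue bounds for the convex elastic-net model appear in [5].

The results below show that $O(\sqrt\nu)$ can be improved for very sparse graphs, and they determine by how much.

### First-Order Stationarity Conditions

Write $W=X^{-1}$, so that $\nabla f(X)=S-W+\lambda X$. Call $X\succ0$ *stationary* if

$$W_{ij}=S_{ij}+\lambda X_{ij}\qquad\text{whenever }X_{ij}\ne0. \tag{2}$$

Every local minimizer of (1) is stationary. Conversely, by strict convexity, a stationary matrix with at most $k$ edges is the unique solution of (1) when $\mathcal I$ is its zero set. If it has exactly $k$ edges, it is also a strict local minimizer for $\mathcal I=\emptyset$, since all nearby feasible matrices have the same support.

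Each connected component of a stationary matrix is stationary for the corresponding submatrix of $S$. If there are at most $k$ edges, each component has order at most $\nu$. An example can always be padded to a larger order by passing to $S\oplus I$ and $X\oplus cI$.

**Lemma 1.** Let $X$ be stationary, and put $r_i^2=\sum_jX_{ij}^2$. Then

$$\lambda r_i^2+(SX)_{ii}=1,\qquad X_{ii}\ge c,\qquad \lambda\|X\|_F^2\le n,\qquad \operatorname{tr}(SX)\le cn. \tag{3}$$

Moreover, for every $\psi\in\mathbb R^n$,

$$\lambda\sum_i\psi_i^2r_i^2\le\sum_i\psi_i^2+\frac12\sum_{i,j}(\psi_i-\psi_j)^2|X_{ij}|. \tag{4}$$

**Proof 1.** Substituting (2) into $(WX)_{ii}=1$ gives the first identity. Summing it gives $\lambda\|X\|_F^2+\operatorname{tr}(SX)=n$, where both terms are nonnegative. Next, $1\le W_{ii}X_{ii}=(1+\lambda X_{ii})X_{ii}$ gives $X_{ii}\ge c$. Hence $\operatorname{tr}(SX)\le n-\lambda nc^2=cn$.

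With $\Psi=\operatorname{diag}(\psi)$, symmetry yields

$$\sum_i\psi_i^2(SX)_{ii}=\operatorname{tr}(\Psi S\Psi X)+\frac12\sum_{i,j}(\psi_i-\psi_j)^2S_{ij}X_{ij}.$$

This is a discrete form of the IMS localization formula [7]. The trace is nonnegative and $|S_{ij}|\le1$, so (4) follows. ∎

### Upper Bound on the Largest Eigenvalue

The next proof applies (4) with a cutoff that varies on a doubly logarithmic scale. Positive definiteness limits the weight of edges that skip a scale.

**Theorem 1.** For every correlation matrix $S$, every stationary $X$ with at most $k$ edges satisfies

$$\sigma_{\max}(X)\le C\min\{\sqrt n,\ \sqrt k/\Lambda(k)^2\}.$$

**Proof 2.** The bound in $n$ follows from (3). Isolated vertices contribute the eigenvalue $c$ and may be removed, after which $n\le2k$. By (3), it then suffices to treat large $k$.

Let $d_i$ count the nonzeros of row $i$, and set $h_i=d_i+r_i^2$. Then $\sum_i h_i\le Hk$, where $H=4+2/\lambda$.

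For $D\ge1$, consider $A=\{i:h_i\le D\}$ and $B=\{i:h_i>D^4\}$. A row in $A$ has absolute sum at most $\sqrt{d_i}\,r_i\le D$, so

$$\|X_{AA}\|_2\le D. \tag{5}$$

For $l\in B$, taking a Schur complement gives $X_{Al}X_{Al}^T\preceq X_{ll}X_{AA}$. Also $X_{ll}\le\sqrt{h_l}\le h_l/D^2$. Therefore

$$\|X_{AB}\|_F^2\le D\sum_{l\in B}X_{ll}\le Hk/D. \tag{6}$$

Put $L=\lfloor\frac14\log\log k\rfloor$ and $D_j=k^{4^{j-L-1}}$ for $1\le j\le L$. Then $D_{j+1}=D_j^4$, $D_L=k^{1/4}$ and $D_1\ge2^{\sqrt{\log k}}$. Define

$$\chi_i=\frac{|\{j:h_i>D_j\}|}{L},\qquad \psi_i=\chi_i^2,\qquad E=\sum_i\psi_i^2r_i^2 .$$

Only vertices with $h_i>D_1$ have $\psi_i\neq0$, so $\sum_i\psi_i^2\le Hk/D_1$.

Call an edge $\{i,l\}$ *short* if $|\chi_i-\chi_l|\le1/L$. For a short edge, $(\psi_i-\psi_l)^2\le2(\psi_i+\psi_l)/L^2$. By Cauchy–Schwarz, the short edges contribute to the right side of (4) at most

$$\frac2{L^2}\sum_{i\ne l}\psi_i|X_{il}|\le\frac{3\sqrt{kE}}{L^2}.$$

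Every other edge joins $\{h\le D_j\}$ to $\{h>D_j^4\}$ for some $j$. By (6) and Cauchy–Schwarz, these edges contribute at most $k\sqrt{LH/D_1}$.

Since $D_1$ grows faster than any power of $L$, for large $k$ inequality (4) becomes

$$\lambda E\le \frac{k}{L^4}+\frac{3\sqrt{kE}}{L^2}.$$

Thus $E=O(k/L^4)$.

Finally, split the vertices according to whether $h_i\le D_L$. The norm of a positive definite matrix is at most the sum of the norms of its two diagonal blocks. One block is controlled by (5), and $\psi=1$ on the other. Hence $\sigma_{\max}(X)\le k^{1/4}+\sqrt E$. ∎

**Remark 1.** The argument needs only $\lambda r_i^2+(SX)_{ii}\le1$. This inequality still holds if an $\ell_1$ penalty is added to $f$. Theorem 1 therefore also covers elastic-net solutions [1, Equation (6)] with at most $k$ edges.

### Construction of an Extremal Graph

By (3), each variable contributes one unit to the budget for $\lambda\|X\|_F^2$. The construction passes a fixed share of this budget up a tree and into one eigenvalue.

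Each internal node consists of two mutually nonadjacent cliques. The sum of the two cliques interacts with the children, and their difference interacts with the parent. Affine planes allow the clique size to be squared from one level to the next, so only about $\log\log n$ levels are needed.

**Lemma 2.** There is a constant $\delta>0$ with the following property. For every sufficiently large integer $g$, there are an integer $N=N(g)$, a correlation matrix $S$, and a stationary matrix $X$ such that:

- $X$ has order at most $5N$;
- $X$ has at most $144\,\delta^{-2}\lceil3\log g\rceil^4N$ edges;
- $\delta\sqrt N$ is an eigenvalue of $X$.

In addition, $N(g)\ge2^g$ and $N(g+1)\le8N(g)$.

**Proof 3.** Fix $w_0\in(c,\lambda^{-1/2})$, and define the positive constants

$$\pi_1=w_0+\lambda w_0^2-1,\qquad \varphi_1=1-\lambda w_0^2,\qquad \varphi_*=(1/\varphi_1+1/\pi_1+1)^{-1},$$

$$C_0=4+\sqrt{2\lambda},\qquad \delta^2=\frac{\varphi_*}{6+6C_0+44\lambda}.$$

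Let $\ell=\lceil3\log g\rceil$, and let $t_1$ be the least power of two with $t_1\ge8\ell^3/\delta^2$. Take $g$ large enough that $\ell\ge\max\{2,\pi_1\}$ and $t_1\le g$.

*Step 1: The graph.* Choose $t_1<\dots<t_L=2^g$ with $t_j\in\{2t_{j-1},t_{j-1}^2\}$, as follows. Start from the exponent $g$. Halve the exponent if it is even and at least $2\log t_1$, and otherwise subtract one. Stop at $\log t_1$. This gives $L\le2\log g+\log t_1\le\ell$.

Define a zero-one matrix $A_j$ of size $t_j\times K_j$:

- For $j=1$, take $A_1=J$ with $K_1=t_1$.
- If $t_j=2t_{j-1}$, take $A_j=J$ with $K_j=4$.
- If $t_j=t^2$ with $t=t_{j-1}$, take the point–line incidence matrix of the affine plane over $\mathbb F_t$. Then $K_j=t^2+t$, each column has $t$ ones, and $A_jA_j^T=tI+J$.

At level $j$, write $\Pi=J/t_j$ and $\Pi^\perp=I-\Pi$, and put $B_j=A_j/\|A_j\|_2$. Set $\theta_j=1/(t+1)$ in the third case and $\theta_j=0$ otherwise. Set $\tau_j=(t_j-1)\theta_j$, which equals $t-1$ in the third case. In all cases,

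$$B_jB_j^T=\Pi+\theta_j\Pi^\perp,\qquad \Pi B_j=\frac{J}{\sqrt{t_jK_j}},\qquad B_j=\frac{(1+\tau_j)A_j}{\sqrt{t_jK_j}}. \tag{7}$$

Also $1+\tau_j\le\sqrt{K_j}$ and $\tau_j\theta_j\le1$.

Let $N_0=1$, $N_j=K_1\cdots K_j$ and $N=N_L$. For $j\ge1$, the ratio $N_j/t_j^2$ changes only at plane levels, where it is multiplied by $1+1/t_{j-1}$. Thus

$$t_j^2/t_1\le N_j\le2t_j^2/t_1\qquad(1\le j\le L). \tag{8}$$

Since $t_1$ is nondecreasing in $g$, this proves both assertions about $N(g)$.

Take a tree with its root at level $L$. Each node at level $j\ge1$ has $K_j$ children, indexed by the columns of $A_j$. Level $j$ therefore has $N/N_j$ nodes.

A leaf holds one vertex. A node at level $j\ge1$ holds two cliques, each indexed by the rows of $A_j$, with no edges between them. Every vertex held by a child is joined to those vertices of both parent cliques whose row has a one in that child's column. Call the resulting graph $G$.

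By (8), $G$ has at most $N+\sum_j2Nt_1/t_j\le5N$ vertices. A node at level $j\ge1$ has at most $t_j^2$ internal edges and at most $8t_j^2$ edges to its parent. A leaf has $2t_1$ edges. In total there are at most $9\ell t_1N\le144\,\ell^4N/\delta^2$ edges.

*Step 2: The precision matrix.* Put $\varepsilon_j=\delta/\sqrt\ell$ for $1\le j<L$, and $\varepsilon_L=\delta$. Put $\pi_j=\ell$ for $2\le j\le L$. For $1\le j\le L$, define

$$w_j=\varepsilon_j\sqrt{N_j},\qquad P_j=\pi_jN_j,\qquad \gamma_j=\frac{w_jP_j}{P_j+1},\qquad b_j=\sqrt{w_{j-1}\gamma_j},$$

$$\mu_j=\theta_j\gamma_j+1/V_j,\qquad M_j=w_j\Pi+\mu_j\Pi^\perp .$$

The numbers $V_j>0$ are chosen in Step 3.

For a node $v$ at level $j\ge1$, with clique coordinates $x_v^+,x_v^-\in\mathbb R^{t_j}$, set

$$u_v=(x_v^++x_v^-)/\sqrt2,\qquad z_v=(x_v^+-x_v^-)/\sqrt2 .$$

Split $z_v$ into the scalar $\zeta_v=\mathbf 1^Tz_v/\sqrt{t_j}$ and its component $z_v^\perp$ in $\mathbf 1^\perp$. For a leaf, $\zeta_v$ is its single coordinate. Let $y_v$ collect the $\zeta$-coordinates of the children of $v$.

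The groups $(u_v,y_v)$, $z_v^\perp$ and $\zeta_{\rm root}$ together form an orthonormal coordinate system. Define $X$ to be block diagonal in this system, with respective blocks

$$\begin{pmatrix}M_j&-b_jB_j\\-b_jB_j^T&w_{j-1}I\end{pmatrix},\qquad \mu_jI,\qquad w_L. \tag{9}$$

The $u_v$-block and the $z_v$-block of $X$ both equal $M_j$, and $u_v$ is not coupled to $z_v$. Hence $X$ vanishes between the two cliques of $v$. Its only entries between different nodes come from $B_j$. Thus $X$ is supported on $G$, and it has the eigenvalue $w_L=\delta\sqrt N$.

By (7), the Schur complement $M_j-\gamma_jB_jB_j^T$ has inverse

$$U_j=(P_j/\gamma_j)\Pi+V_j\Pi^\perp\succ0.$$

So $X\succ0$, and the $(u_v,y_v)$-block of $W$ is

$$\begin{pmatrix}U_j&b_jU_jB_j/w_{j-1}\\ b_jB_j^TU_j/w_{j-1}&(I+\gamma_jB_j^TU_jB_j)/w_{j-1}\end{pmatrix}.$$

Put

$$Q_j=P_j+\gamma_j\tau_jV_j,\qquad R_j=Q_j+\lambda b_j^2(1+\tau_j).$$

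All columns of $A_j$ have the same number of ones, so $B_j^TU_jB_j$ has constant diagonal. Its trace is $Q_j/\gamma_j$. The diagonal entry of $W$ at a level-$j$ coordinate $\zeta_v$ is therefore

$$Z_j=\frac{1+Q_{j+1}/K_{j+1}}{w_j}\quad(0\le j<L),\qquad Z_L=\frac1{w_L}. \tag{10}$$

Wherever $A_j$ has a one, (7) shows that $U_jB_j$ has the entry $Q_j/(\gamma_j\sqrt{t_jK_j})$. At those positions, the cross block of $W-\lambda X$ between $u_v$ and $y_v$ thus has the common value

$$\rho_j=\frac{R_j}{b_j\sqrt{t_jK_j}}. \tag{11}$$

*Step 3: Choice of $V_j$.* Define

$$a_j=\frac{P_j+1}{w_j}+Z_j-2\lambda w_j,\qquad s_j=\frac{t_j-a_j/2}{t_j-1}. \tag{12}$$

These depend on $V_{j+1}$ when $j<L$, but not on $V_j$. The numbers $V_L,\dots,V_1$ will be chosen in this order so that

$$s_j\ge0,\qquad V_j+\frac1{\mu_j}-2\lambda\mu_j=2s_j,\qquad V_j\le C_0+2\lambda\theta_j\gamma_j. \tag{13}$$

First consider what the last inequality implies for $\eta_j=(R_j+1-P_j)/N_j>0$. For $j\ge2$ it gives

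$$\eta_jN_j\le1+C_0w_j\sqrt{K_j}+2\lambda w_j^2+\lambda w_{j-1}w_j\sqrt{K_j}.$$

For $j=1$, where $\tau_1=0$, one has $\eta_1N_1\le1+\sqrt\lambda\,w_1$. With $\varepsilon_0=0$, both cases give

$$\eta_j\le\bar\eta_j:=\frac1{t_1}+\frac{C_0\delta}{\sqrt{t_1}}+2\lambda\varepsilon_j^2+\lambda\varepsilon_{j-1}\varepsilon_j .$$

Since $\sum_j\varepsilon_j^2\le2\delta^2$, $L\le\ell$ and $t_1\ge8\ell^3/\delta^2$,

$$\sum_{j=1}^L(3\bar\eta_j+2\lambda\varepsilon_j^2)\le(3+3C_0+22\lambda)\delta^2=\varphi_*/2. \tag{14}$$

Because $\varphi_*\le\pi_j$, it follows that $2\lambda w_j^2\le P_j$. It also follows that (13) at level $j$ implies

$$\eta_j\le\pi_j,\qquad Q_j\le R_j\le2P_j. \tag{15}$$

Now suppose that (13) holds at all levels above $j$. Then (10), (12) and (15) give

$$0\le w_ja_j\le P_j+2+2\ell N_j\le4\ell N_j.$$

By (8) and the choice of $t_1$,

$$0\le a_j\le4\ell^{3/2}\sqrt{N_j}/\delta\le2t_j .$$

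Thus $0\le s_j\le2$.

As $V_j$ runs through $(0,\infty)$, the left side of the equation in (13) runs continuously from $-\infty$ to $+\infty$. Choose a solution. It satisfies $V_j\le4+2\lambda\theta_j\gamma_j+2\lambda/V_j$. Either $V_j\le\sqrt{2\lambda}$ or $2\lambda/V_j\le\sqrt{2\lambda}$, and in both cases the last inequality of (13) follows. This completes the downward induction.

*Step 4: A positivity recursion.* Define

$$q_0=1,\qquad p_j=\frac{R_j^2}{b_j^2K_jq_{j-1}},\qquad q_j=a_j-p_j. \tag{16}$$

The claim is that every $q_j$ is positive. Put $\pi_{L+1}=0$, and define $\varphi_j$ by

$$w_{j-1}q_{j-1}=(\pi_j+\varphi_j)N_{j-1}.$$

For $j=1$ this agrees with the earlier definition. It suffices to prove $\varphi_j>0$ for $1\le j\le L+1$.

Suppose that $\varphi_j>0$ for some $j\le L$. By (15), $(1+1/P_j)R_j^2\le(R_j+1)^2$. Hence

$$w_jp_j=\frac{(1+1/P_j)R_j^2}{(\pi_j+\varphi_j)N_j}\le\frac{(\pi_j+\eta_j)^2}{\pi_j+\varphi_j}N_j .$$

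By (10) and (12), $w_ja_j\ge(\pi_j+\pi_{j+1}-2\lambda\varepsilon_j^2)N_j$. Subtracting, and using $\eta_j\le\pi_j$, gives

$$\varphi_{j+1}\ge\frac{\pi_j\varphi_j}{\pi_j+\varphi_j}-3\eta_j-2\lambda\varepsilon_j^2. \tag{17}$$

Compare this with the sequence defined by $\hat\varphi_1=\varphi_1$ and $1/\hat\varphi_{j+1}=1/\hat\varphi_j+1/\pi_j$. Since $L\le\ell$, all its terms are at least $\varphi_*$. The map $x\mapsto\pi_jx/(\pi_j+x)$ is increasing and 1-Lipschitz on $[0,\infty)$. Induction using (17) and (14) therefore gives

$$\varphi_j\ge\hat\varphi_j-\sum_{i<j}(3\eta_i+2\lambda\varepsilon_i^2)\ge\varphi_*/2>0 .$$

*Step 5: The correlation matrix.* Define $S$ in the coordinates of (9), with respective blocks

$$\begin{pmatrix}p_j\Pi+s_j\Pi^\perp&\rho_jJ\\ \rho_jJ^T&q_{j-1}J\end{pmatrix},\qquad s_jI,\qquad q_L .$$

On the two normalized all-ones vectors, the first block acts as

$$\begin{pmatrix}p_j&R_j/b_j\\R_j/b_j&K_jq_{j-1}\end{pmatrix}.$$

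This is positive semidefinite by (16). The other eigenvalues of that block are $s_j$ and $0$. Thus $S\succeq0$.

It remains to check the diagonal of $S$, and the equation $S=W-\lambda X$ on the vertices and edges of $G$.

- *Leaves.* Since $Q_1/K_1=\pi_1$, one has $Z_0-\lambda w_0=1=q_0$.
- *Cliques.* For each of $S$, $W$ and $X$, the block on a clique of $v$ is the average of the $u_v$-block and the $z_v$-block. The $\Pi$-part of the equation is $p_j+q_j=a_j$, and the $\Pi^\perp$-part is (13). By (12), the diagonal entries of $S$ are $a_j/(2t_j)+s_j(1-1/t_j)=1$.
- *Parent–child edges.* Only the coupling between $u_v$ and the child's $\zeta$-coordinate contributes. The change of coordinates multiplies it by the same factor in all three matrices, so (11) gives the equation.

Hence $S$ is a correlation matrix and $X$ is stationary. ∎

**Theorem 2.** There is a constant $c'>0$ such that, for all $n\ge2$ and $k\ge1$, some correlation matrix $S$ and some set $\mathcal I$ make the unique solution of (1) satisfy

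$$\sigma_{\max}(X)\ge c'\min\{\sqrt n,\ \sqrt k/\Lambda(k)^2\}.$$

**Proof 4.** For a sufficiently large real $m$, take the largest $g$ with $N(g)\le m$. Then $N(g)>m/8$ and $g\le\log m$. Lemma 2 supplies a stationary matrix with at most $5m$ vertices and at most $C_1m\Lambda(m)^4$ edges, for a constant $C_1\ge1$. It satisfies $\sigma_{\max}\ge\delta\sqrt{m/8}$.

Choose $m=\min\{n/5,\ k/(C_1\Lambda(k)^4)\}$, pad the matrix to order $n$, and let $\mathcal I$ be its zero set. If this $m$ is below the required constant, the example $S=I$, $X=cI$ suffices. ∎

The next example needs no prescribed zeros, and its data are almost uncorrelated. Its optimality certificate is the exactness condition familiar from Boolean relaxations [3, 8].

**Theorem 3.** For every $\epsilon\in(0,1)$ there is $\beta=\beta(\lambda,\epsilon)>0$ with the following property. For all sufficiently large powers $n$ of four, there are a correlation matrix with $\|S-I\|_2\le\epsilon$ and a budget $k=\Theta(n^2)$ such that (1), with $\mathcal I=\emptyset$, has a unique solution, and this solution satisfies $\sigma_{\max}\ge\beta\sqrt n/5$.

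**Proof 5.** Choose $\beta<c/4$ so that $|F(x)-1|+\lambda\beta\le\epsilon$ whenever $|x-c|\le2\beta$.

Write $n=q^2$. Join two points of $\mathbb F_q^2$ when their direction belongs to a fixed set of $q/4$ directions. The adjacency matrix $A$ has degree $D=q(q-1)/4$. Evaluating on additive characters shows that its other eigenvalues are $3q/4$ and $-q/4$.

Put $k=nD/2$, $b=\beta/q$ and $X=aI+bA$. For large $q$, the trace of $F(X)$ exceeds $n$ at $a=c-\beta$ and is below $n$ at $a=c+\beta$. Choose $a$ between these values so that the trace is $n$. By translation invariance, $F(X)$ has unit diagonal.

The largest eigenvalue of $X$ is $\sigma=a+bD\ge\beta q/5$. Define

$$\alpha=\frac{1-F(\sigma)}{n-1-D},\qquad S=F(X)+\alpha(J-I-A).$$

As $q\to\infty$, $\alpha/(\lambda b)\to1/3$, so eventually $0<\alpha<\lambda b$. Now $S\mathbf 1=\mathbf 1$, and the other eigenvalues of $S$ lie within $\epsilon$ of 1 by the choice of $\beta$. Thus $S$ is a correlation matrix, and $\nabla f(X)=\alpha(J-I-A)$.

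For every feasible $Y\ne X$,

$$f(Y)-f(X)>\operatorname{tr}\big(\nabla f(X)(Y-X)\big)+\tfrac\lambda2\|Y-X\|_F^2.$$

Each new edge contributes at least $-\alpha^2/\lambda>-\lambda b^2$ to the right side. Each deleted edge contributes $\lambda b^2$, and all other contributions are nonnegative. There are at least as many deleted edges as new ones, so $f(Y)>f(X)$. ∎

### Largest Entry and Smallest Eigenvalue

**Theorem 4.** For every correlation matrix, every stationary $X$ with at most $k$ edges satisfies

$$\max_{i,j}|X_{ij}|\le(c\nu/\lambda^2)^{1/3}+\lambda^{-1/2}.$$

For all $n$ and $k$, some $S$ and $\mathcal I$ give a solution of (1) with an entry larger than $(c(\nu-1)/\lambda^2)^{1/3}-1-2/\lambda$.

**Proof 6.** Work within one component, and let $a=X_{ii}$ be its largest entry. By (3) and Cauchy–Schwarz,

$$\lambda a^2-1\le-(SX)_{ii}\le\sqrt{(XSX)_{ii}}\le\sqrt{a\operatorname{tr}(SX)}\le\sqrt{ac\nu}.$$

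If $x=a-\lambda^{-1/2}>0$, the left side is at least $\lambda xa$. Hence $x^3\le x^2a\le c\nu/\lambda^2$.

For the example, take $S=J$ of order $\nu$, and allow only a star with $d=\nu-1$ leaves. By symmetry, the solution has a hub entry $a$, leaf entries $y$ and edge entries $-b$. The gradient vanishes on the diagonal and on all allowed edges. The hub–leaf entry of $WX=I$ therefore reads $(1-\lambda b)y=b(1+\lambda a)$, so

$$b=\frac{y}{1+\lambda a+\lambda y}.$$

At a leaf, (3) gives $c\le y\le1+b-\lambda b^2\le1+1/(4\lambda)$. Positive definiteness now gives

$$a>\frac{db^2}{y}\ge\frac{dc}{\lambda^2(a+1+2/\lambda)^2}.$$

Thus $(a+1+2/\lambda)^3>dc/\lambda^2$. Padding completes the example. ∎

The leaf entries in this example stay bounded, so a fixed penalty does not keep even the diagonal entries comparable. The fitted variance of the hub is $1+\lambda a=\Theta(\nu^{1/3})$, although its sample variance is 1.

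**Theorem 5.** For every correlation matrix, every stationary $X$ with at most $k$ edges satisfies $\sigma_{\min}(X)\ge1/(\nu+2\sqrt\lambda)$. For all $n$ and $k$, some correlation matrix gives a solution of (1), with $\mathcal I=\emptyset$, that satisfies $\sigma_{\min}(X)=O(1/\nu)$.

**Proof 7.** Let $\sigma_1\le\dots\le\sigma_m$ be the eigenvalues of a component. The diagonal of (2) gives $\sum_iF(\sigma_i)=m$. For $x>0$, one has $F(x)\ge\sqrt\lambda(1-\lambda x^2)$. Together with (3), this gives $\sum_{i\ge2}F(\sigma_i)\ge-\sqrt\lambda$. Also $\lambda\sigma_1\le\sqrt\lambda$ by (3). Hence $1/\sigma_1\le m+2\sqrt\lambda$.

The example uses the condensation mechanism of the spherical model [9]. Let $T$ be the transition matrix of the lazy random walk on a cubic three-dimensional torus with $m$ vertices. Its eigenvalues are

$$p(\xi)=\frac{3+\cos\xi_1+\cos\xi_2+\cos\xi_3}{6},$$

where $\xi$ ranges over a uniform grid in $(-\pi,\pi]^3$. Since $0\le p(\xi)\le e^{-\alpha|\xi|^2}$ for an absolute constant $\alpha>0$, one has $m^{-1}\sum_{\xi\ne0}p(\xi)^r=O(r^{-3/2})$, uniformly in $m$.

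Fix $a\in(c,\lambda^{-1/2})$, so that $0<F(a)<1$. For $\epsilon\in(0,1]$ and a positive integer $r$, put

$$X=a\big(I-(1-\epsilon)T^r\big),\qquad S=F(X).$$

Then $S\succ0$, because $0\prec X\preceq aI$. The diagonal of $S$ is constant, and expanding the inverse as a geometric series gives

$$S_{ii}\le\frac1{a\epsilon m}+F(a)+O(r^{-3/2}+1/m).$$

Fix $r$ so that the error term is at most $(1-F(a))/2$ for all large $m$. The diagonal equals $F(a)$ at $\epsilon=1$ and tends to infinity as $\epsilon\to0$. Choose $\epsilon$ so that it equals 1. The displayed inequality then gives $\sigma_{\min}(X)=a\epsilon=O(1/m)$.

Since $\nabla f(X)=0$, the matrix $X$ is the unconstrained minimizer. Its graph has bounded degree, so $m=\Theta(\nu)$ is permitted, followed by padding. For bounded $\nu$, use $S=I$ and $X=cI$. ∎

### Step Sizes for the Projected Gradient Condition

Let $\Omega=\{Y:\|Y\|_0\le n+2k,\ Y_{ij}=0\text{ on }\mathcal I\}$, and let $P_\Omega$ be the projection in the Frobenius norm. In [1, Theorem 3 and Lemma 1], a global minimizer is shown to satisfy

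$$P_\Omega\big(X-t\nabla f(X)\big)=\{X\} \tag{18}$$

for $t$ below roughly the square of a lower bound on its eigenvalues. Even with Theorem 5, that threshold has order only $\nu^{-2}$. An exchange argument in the manner of [6], combined with Theorem 4, gives the correct exponent.

**Theorem 6.** Let $S$ be a correlation matrix, and put $\omega=1+\sqrt\lambda+(c\lambda\nu)^{1/3}$. Every global minimizer of (1) satisfies (18) for $0<t<1/(16\omega^2+\lambda)$.

Conversely, let $n=3m\ge6$ and $k=n-2$. There are $S$ and $\mathcal I$ such that every global minimizer violates (18) for all $t>Cn^{-2/3}$.

**Proof 8.** Write $\Gamma=\nabla f(X)$. Theorem 4 and (2) give $W_{ii}\le\omega$. Thus $|\Gamma_{ij}|\le2\omega$ off the support, while $\Gamma=0$ on it.

If $X$ has fewer than $k$ edges, then $\Gamma$ vanishes outside $\mathcal I$, and (18) follows. Otherwise it suffices to show $t|\Gamma_{ij}|<|X_{ab}|$ for every allowed zero position $(i,j)$ and every nonzero entry $X_{ab}$. For $a=b$, this follows from $X_{aa}\ge1/\omega$.

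Suppose that $a\ne b$ and $x=|X_{ab}|\le t|\Gamma_{ij}|$. Let $\Delta$ be the symmetric perturbation that deletes the edge $\{a,b\}$ and places $-x\operatorname{sign}\Gamma_{ij}$ on $\{i,j\}$. Then

$$\|W^{1/2}\Delta W^{1/2}\|_F\le4\omega x\le\tfrac12,$$

so $X+\Delta$ is feasible. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$,

$$f(X+\Delta)-f(X)\le-2x|\Gamma_{ij}|+(16\omega^2+2\lambda)x^2<0.$$

This contradicts optimality.

For the converse, take $S=((1-s)I_3+sJ_3)\otimes J_m$. Allow a spanning star in each of the three groups. Label the hubs 1, 2 and 3, and also allow the edges $\{1,2\}$ and $\{1,3\}$. The budget requires one allowed edge to be omitted.

At $s=0$, the unique minimizer on the full allowed graph is the direct sum of three stars from Proof 6. All its star edges are nonzero, so omitting one of them has a positive cost. Omitting a hub edge costs nothing. By strong convexity, the minimizer on each fixed graph depends continuously on $S$. For small $s>0$, every global minimizer therefore keeps all star edges and omits a hub edge, say $\{1,3\}$. The third star is then a separate component, so $\Gamma_{13}=s$.

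Eliminating the leaves by a Schur complement does not change $X_{12}$. Hence $X_{12}=-W_{12}/D$, where $D=W_{11}W_{22}-W_{12}^2$. Combining this with $W_{12}=s+\lambda X_{12}$ gives

$$|X_{12}|=\frac{s}{D+\lambda}.$$

As $s\to0$, $D$ tends to the squared fitted hub variance, which is $\Theta(n^{2/3})$ by Theorem 4. For $t>1/(D+\lambda)$, keeping $\{1,3\}$ in place of $\{1,2\}$ gives a point of $\Omega$ strictly closer to $X-t\Gamma$ than $X$ is. So (18) fails. ∎

**Remark 2.** Two questions are not settled here. One is the sharp dependence on $\lambda$ in Theorems 1 and 2. The other is the worst-case largest eigenvalue among global minimizers when $\mathcal I=\emptyset$ and $k$ is much smaller than $n^2$. Theorem 1 applies in that case, but it need not be sharp.

**What is proved is:**

1. For fixed $\lambda>0$, over all correlation matrices and all sets of prescribed zeros, the worst-case largest eigenvalue of a solution of (1) is $\Theta(\min\{\sqrt n,\sqrt k/\Lambda(k)^2\})$.

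2. In the setting of item 1, the worst-case largest entry is $(c\nu/\lambda^2)^{1/3}+O(1)$, and the worst-case smallest eigenvalue is $\Theta(1/\nu)$.

3. In the setting of item 1, every global minimizer satisfies (18) for step sizes up to a constant multiple of $\nu^{-2/3}$, and the exponent $2/3$ cannot be lowered.

4. For infinitely many $n$, with $\Theta(n^2)$ edges, an eigenvalue of order $\sqrt n$ occurs at a unique global minimizer with no prescribed zeros and with $S$ within any fixed spectral distance of the identity.
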